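# MARKOV BLANKET DISCOVERY FOR EVERY MISSINGNESS PATTERN IN ARBITRARY M-GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu & Constantinou (2023) select features for imputation by learning Markov Blankets from test-wise deleted data. Their guarantee requires that missingness indicators have no children, that no variable causes its own missingness, and that there are no latent variables. Their blanket is also the right feature set only for rows in which it is observed. We remove all four restrictions. In an arbitrary m-graph, and for every target and missingness pattern, our algorithm finds the smallest sufficient set of available features, up to the indicators of the target and of the selected variables. Under the earlier assumptions it finds this set exactly. With $n$ variables and blankets spanning at most $\Delta$ other columns, all patterns together cost $O(n^2+n\Delta2^\Delta)$ independence tests, which is optimal in the worst case. A variant with more tests conditions on at most $\Delta$ variables, which is optimal to within one. Finally, the remaining ambiguity cannot be removed in general, and under self-masking it is NP-hard to decide when it can.

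## 1 INTRODUCTION

An imputation model predicts an empty cell from the rest of its row. Usually only a few entries of the row are needed. When data are missing not at random (Rubin, 1976), the fact that another cell is empty can also be informative. The m-graph of Mohan et al. (2013) represents both kinds of information, by giving every partially observed variable a missingness indicator.

Liu & Constantinou (2023) proposed to impute a variable from its Markov Blanket (MB) in the m-graph. Their main result, Proposition 2 of that paper, states that their algorithm MBFS recovers this blanket when indicators have no children and there is no self-masking. With $n$ variables, their bound on the size of conditioning sets is $n-1$. As written, MBFS may examine $2^{n-2}$ such sets on a graph with one edge.

The blanket itself also has a limitation. Suppose that $X$ and $Y$ are both missing from a row. In the graph $X\to Y\to Z$, the variable $Z$ lies outside $MB(X)$ but is now needed. In $X\to Y\leftarrow Z$, it lies inside $MB(X)$ but is now useless. A complete graph on three variables has the same blankets as the second graph, and there $Z$ remains useful. So the correct features depend on the pattern, and the ordinary blankets do not determine them.

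Related structure learning methods restrict the missingness mechanism. Strobl et al. (2018) justify test-wise deletion when missingness mechanisms affect neither the variables nor one another. Tu et al. (2019) recover the parents of indicators under the two assumptions later used by MBFS. Qiao et al. (2024) allow self-masking when the indicator has no other parent and a further structural condition holds. Dai et al. (2024) allow more general self-masking, but not missingness that causes variables, and show that some edges into indicators are unidentifiable. Identification theory covers richer mechanisms but takes the graph as known (Nabi et al., 2020; Guo & Nabi, 2026).

For complete data, blankets can be learned by Grow and Shrink (Margaritis & Thrun, 1999) or total conditioning (Pellet & Elisseeff, 2008), and recent local methods allow latent variables and selection (Li et al., 2026). The closest techniques to ours are MARVEL and L-MARVEL (Mokhtarian et al., 2021; Akbari et al., 2021). We borrow their idea of deleting variables one at a time while updating blankets locally. Missing data add an obstacle: a variable cannot appear in a test of its own indicator. One could run L-MARVEL separately for each indicator, conditioning on the others, but this multiplies the cost and puts every incomplete column in every test.

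In this paper we give one elimination procedure that handles all indicators together, in any m-graph. We call it Row-wise Markov Blanket Selection (RMBS). Section 3 states its guarantee, which contains that of MBFS as a special case. Section 4 gives lower bounds and the limits of identification.

## 2 PRELIMINARIES

### 2.1 Bayesian networks and blankets

Let $\mathcal G$ be a Directed Acyclic Graph (DAG) on a set $W$ of *nodes* and any number of additional latent vertices. We use d-separation and its semi-graphoid properties as in Pearl (1988). Every vertex counts as its own ancestor, and $S-v$ means $S\setminus\{v\}$.

For $a\in S\subseteq W$, the *blanket of $a$ in $S$* is

$$B_S(a)=\{a\}\cup\{b\in S-a:\ a\text{ and }b\text{ are d-connected given }S\setminus\{a,b\}\}.$$

This relation is symmetric in $a$ and $b$. By Lemma 1 in Appendix A, $B_S(a)-a$ is the unique smallest subset of $S$ that d-separates $a$ from the rest of $S$. We write $MB(a)=B_W(a)-a$. Without latent vertices, this is the usual set of parents, children and co-parents.

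### 2.2 Missingness and test-wise deletion

In an m-graph, $W=V\cup R$. The set $V$ contains $n$ *variables*, of which $m$ are partially observed and form $V^m$. Each $V_j\in V^m$ has an *indicator* $R_j\in R$, equal to 0 when $V_j$ is observed. A variable, together with its indicator if it has one, forms a *column*.

The guarantee of MBFS uses the following assumptions. We impose them only where we say so.

**Assumption 1.** Indicators have no children.

**Assumption 2.** There is no edge $V_j\to R_j$.

The *closure* $\mathrm{cl}(K)$ of $K\subseteq W$ adds to $K$ the indicators of its partially observed variables. A set equal to its closure is *closed*. Closing a feature set adds no column.

A test $(a,b\mid Z)$ of two nodes is *admissible* if $Z$ contains the indicator of every partially observed variable in $Z\cup\{a,b\}$. It is performed on the rows where those indicators are 0. Its *width* is the number of columns that meet $Z\cup\{a,b\}$. Ignoring the indicators fixed by deletion, as Liu & Constantinou do, a test of width $w$ has a conditioning set of size $w-2$.

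**Faithfulness condition.** An admissible test reports independence exactly when $Z$ d-separates $a$ and $b$ in $\mathcal G$.

This is the form of faithfulness used in the proofs for MBFS. It includes the requirement that dependence survives deletion, known as faithful observability (Tu et al., 2019). We assume it throughout, although our algorithms need it only for the tests they perform.

We call $V_j$ *entangled* if $R_j\in MB(V_j)$. Without latent vertices, this means that $V_j$ and $R_j$ are adjacent or share a child, which Assumptions 1 and 2 exclude. Entanglement includes self-censoring and colluders, the obstructions to identifying the full law found by Nabi et al. (2020).

## 3 MARKOV BLANKET SELECTION FOR EVERY PATTERN

Let $X\in V$ be the target, and let $H\subseteq V^m-X$ be the other variables missing from a row. We seek the *row blanket* $B_{W\setminus H}(X)$. MBFS addresses the case $H=\varnothing$.

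We first learn a blanket for every node, including the indicators. Put $S^a=S-V_j$ if $a=R_j$, and $S^a=S$ if $a\in V$. For $R\subseteq S\subseteq W$ and $a\in S$, define

$$C_S(a)=\mathrm{cl}\big(B_{S^a}(a)\big)\subseteq S^a .$$

Let $\Delta$ be the maximum, over $a\in W$, of the number of columns that $C_W(a)$ meets besides that of $a$. If every $MB(a)$ has at most $k$ nodes, Lemma 1 gives $\Delta\le2k$, and $\Delta\le k$ when no variable is entangled. The algorithms do not need to know $\Delta$.

Algorithm 1 computes $C_W(a)$ in two ways. They adapt total conditioning and exhaustive blanket search to admissible tests.

**Algorithm 1** Closed blanket discovery

```
procedure SHRINK(a, K)                       ▷ K closed, a ∈ K ⊆ W^a
    B ← {a}
    for each b ∈ K \ cl({a}) do
        if (a, b | K^b \ {a,b}) reports dependence then add b to B
    return cl(B)

procedure SEARCH(a)
    for each closed K with a ∈ K ⊆ W^a, fewest columns first, do
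        if (a, b | (K ∪ cl({b})) \ {a,b}) reports independence
           for every b ∈ W^a \ K then return SHRINK(a, K)
```

**Proposition 1.** *In any m-graph, all tests of Algorithm 1 are admissible, and:*

1. *SHRINK$(a,K)$ returns $\mathrm{cl}(B_K(a))$.*
2. *SEARCH$(a)$ returns $C_W(a)$ after at most $(2n)^{\Delta+1}$ tests, each of width at most $\Delta+2$.*

The proof is in Appendix A. Repeating such a computation for each pattern would be expensive. There are exponentially many patterns, and a row blanket can span $\Omega(n)$ columns even when $\Delta$ is constant.

Instead, RMBS deletes missing variables for as long as this enlarges no closed blanket. The missing variables that remain can then be handled by graph reachability.

The algorithm maintains a set $S$ and the sets $C(a)=C_S(a)$. For a variable $v\in C(a)-a$, let

$$\mathrm{DROP}(a,v)=\mathrm{SHRINK}\big(a,\ (C(a)-v)\cup(C_W(a)\cap R)\big).$$

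For the same $a$ and $v$, define

$$E(v,a)=\begin{cases}\mathrm{DROP}(v,V_j)&\text{if }a=R_j,\ V_j\in C(v),\ C(V_j)\subseteq C(v),\\ (C(v)\cup C(V_j))-V_j&\text{if }a=R_j,\ V_j\in C(v),\ C(V_j)\not\subseteq C(v),\\ C(v)&\text{otherwise.}\end{cases}$$

We will show that this is the closed blanket of $v$ among the nodes that may appear in a test of $a$.

RMBS also accepts a set $P\subseteq V^m$ of variables known not to be entangled. The choice $P=\varnothing$ is always allowed. A variable $v\in S$ is *removable* if both of the following hold:

- **(R1)** $E(v,a)\subseteq C(a)$ for every $a\in S-v$ with $v\in C(a)$.
- **(R2)** There is no $V_j\in P\cap S$ with $v\in C(V_j)\cap C(R_j)$.

**Algorithm 2** Row-wise Markov Blanket Selection (RMBS)

```
▷ Phase 1 (run once; test results are cached in both phases)
for each a ∈ W do
    compute C_W(a) by SHRINK(a, W^a)         ▷ fast version
                or by SEARCH(a)              ▷ narrow version

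▷ Phase 2 (for a target X and a pattern H)
S ← W;  C(a) ← C_W(a) for every a
while some v ∈ H ∩ S is removable do
    for each a ∈ S − v with v ∈ C(a) do C(a) ← DROP(a, v)
    S ← S − v
T ← smallest set containing X such that C(u) ∩ H ⊆ T for all u ∈ T
return F = { b ∈ W \ H : C(b) ∩ T ≠ ∅ }
```

**Theorem 1.** *Let $\mathcal G$ be any m-graph, possibly with latent vertices, and let $P$ contain no entangled variable. For every $X\in V$ and $H\subseteq V^m-X$, the output $F$ of RMBS satisfies*

$$\mathrm{cl}(F)=\mathrm{cl}\big(B_{W\setminus H}(X)\big).$$

*Moreover:*

1. *$F$ and $B_{W\setminus H}(X)$ can differ only in indicators $R_j$ with $V_j\in B_{W\setminus H}(X)\setminus P$. If $H=\varnothing$, such a $V_j$ must also be entangled.*
2. *Over all targets and patterns together, Phase 2 uses at most $(n+m)\Delta2^\Delta$ distinct tests, each of width at most $\Delta+1$. Each call takes time polynomial in $n$, counting a test as one step.*
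3. *The fast Phase 1 uses $\binom{n+m}{2}-m$ tests. The narrow Phase 1 uses at most $(2n)^{\Delta+2}$ tests, each of width at most $\Delta+2$.*

The proof is in Appendix B. Taking $P=V^m$ gives the following.

**Corollary 1.** *If no variable is entangled, RMBS with $P=V^m$ returns every row blanket exactly. In particular, this holds under Assumptions 1 and 2 without latent vertices.*

At $H=\varnothing$, the last statement is the guarantee of MBFS. The narrow version obtains it with conditioning sets of size at most $\Delta$ in place of $n-1$.

## 4 OPTIMALITY

### 4.1 Number and width of tests

**Proposition 2.** *Let $1\le\Delta<m\le n$. Suppose a deterministic algorithm determines all closed row blankets from admissible tests, in every m-graph that satisfies Assumptions 1 and 2, has no latent vertices, and has parameter at most $\Delta$. In the worst case it uses at least*

$$\max\left\{\binom n2,\ \frac{m\Delta2^\Delta}{8}\right\}$$

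*tests. It must also use a test of width at least $\Delta+1$ on some such graph.*

The proof, in Appendix C, follows the style of the clique-based lower bounds of Mokhtarian et al. (2021) and Akbari et al. (2021).

When a constant fraction of the variables is partially observed, the problem therefore takes $\Theta(n^2+n\Delta2^\Delta)$ tests. Removing every structural assumption changes this number by at most a constant factor.

### 4.2 The remaining indicators

Theorem 1 can leave open whether the indicator of the target, or of a selected variable, belongs to the blanket. Call two m-graphs on $W$ *test-equivalent* if they agree on all admissible tests.

**Proposition 3.**

1. *If either Assumption 1 or Assumption 2 is dropped, $MB(X)$ is not determined by the distribution of the observed data, even under faithfulness.*
2. *Consider m-graphs that satisfy Assumption 1 and have no latent vertices. Given such a graph and a variable $X$, it is NP-hard to decide whether a test-equivalent graph in this class has a different $MB(X)$.*

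The proof is in Appendix D. Part 1 is an instance of a known phenomenon (Molenberghs et al., 2008; Dai et al., 2024), and shows that the closure in Theorem 1 is necessary. Part 2 shows that, once self-masking is allowed, no polynomial-time graphical criterion characterises when tests identify the exact blanket, unless P = NP.

## 5 CONCLUSION

Markov Blanket feature selection from incomplete data needs no structural assumption on the m-graph. Closed blankets can be learned for all missingness patterns with an optimal number of tests, and the blankets are exact under the assumptions of MBFS.

Like the guarantee of MBFS, these results assume correct test outcomes, and we report no experiments. The optimal test count and the near-optimal width are attained by different versions of Phase 1. Selecting the right features also does not by itself identify the distribution of a missing value, which can be impossible under self-masking. Finite-sample analysis and evaluation within an imputation algorithm are natural next steps.

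## A PROOF OF PROPOSITION 1

Let $\Gamma_S$ be the moral graph of the subgraph induced by the ancestors of $S$, latent ones included. It is obtained by joining parents that share a child and forgetting directions. For disjoint sets $A,B,Z$, the set $Z$ d-separates $A$ and $B$ exactly when it separates them in $\Gamma_{A\cup B\cup Z}$ (Lauritzen et al., 1990). Hence, for distinct $a,b\in S$,

$$b\in B_S(a)\iff\Gamma_S\text{ has a walk from }a\text{ to }b\text{ with no interior vertex in }S.\tag{1}$$

Call $v\in S$ *terminal in $S$* if it has no proper descendant in $S$. The next lemma collects standard consequences of (1).

**Lemma 1.** *Let $a\in K\subseteq S\subseteq W$.*

*(a) $K-a$ d-separates $a$ from $S\setminus K$ if and only if $B_S(a)\subseteq K$.*

*(b) If $B_S(a)\subseteq K$, then $B_K(a)=B_S(a)$.*

*(c) If $v\in B_S(a)-a$, then $B_{S-v}(a)\subseteq(B_S(a)\cup B_S(v))-v$, with equality if $v$ is not terminal in $S$.*

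*(d) If $v\in B_S(a)$ is terminal in $S$, then $B_S(v)\subseteq B_S(a)$.*

*Proof.* (a) Take a path in $\Gamma_S$ from $a$ to $S\setminus K$ that avoids $K-a$. Its first vertex in $S$ after $a$ lies in $B_S(a)\setminus K$. Conversely, any member of $B_S(a)\setminus K$ gives such a path.

(b) By (a) and decomposition, $B_K(a)\subseteq B_S(a)$. Also, $B_K(a)-a$ d-separates $a$ from the rest of $K$, and $K-a$ d-separates $a$ from $S\setminus K$. Contraction and (a) give $B_S(a)\subseteq B_K(a)$.

(c) The graph $\Gamma_{S-v}$ is a subgraph of $\Gamma_S$. A path witnessing $b\in B_{S-v}(a)$ either avoids $v$, so that $b\in B_S(a)$, or ends with a segment witnessing $b\in B_S(v)$. If $v$ is not terminal, then $\Gamma_{S-v}=\Gamma_S$, and concatenating walks at $v$ gives the reverse inclusion.

(d) A terminal $v$ has no child among the ancestors of $S$. Its neighbours in $\Gamma_S$ are therefore its parents, which are pairwise adjacent. Let $b\in B_S(v)$; we may assume that $a,b,v$ are distinct. Concatenate witnessing paths from $a$ to $v$ and from $v$ to $b$, and bypass $v$. The resulting walk shows that $b\in B_S(a)$. ∎

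**SHRINK.** The test for $b$ involves exactly the nodes of $K^b$. Every partially observed variable in $K^b$ has its indicator in $K^b$, because $K$ is closed. That indicator is not $a$, since $K\subseteq W^a$, and it is not $b$, by the definition of $K^b$. So the test is admissible.

A variable $b\neq a$ is added exactly when $b\in B_K(a)$. Now consider an indicator $R_j\in K\setminus\mathrm{cl}(\{a\})$. If $V_j\in B_K(a)$, then $R_j$ belongs to both the output and $\mathrm{cl}(B_K(a))$. Otherwise, Lemma 1(b) gives $B_{K-V_j}(a)=B_K(a)$, so $R_j$ is added exactly when $R_j\in B_K(a)$. This proves part 1.

**SEARCH.** The tests are admissible because $K$ is closed and $b\in W^a\setminus K$. We claim that $K$ passes all its tests exactly when $B_{W^a}(a)\subseteq K$.

If this inclusion holds, all tests report independence by Lemma 1(a), weak union and decomposition. Conversely, suppose they all report independence. Each test conditions on exactly $K-a$, unless $b=V_j$ and $R_j\notin K$. In that case the tests for $R_j$ and $V_j$ give

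$$a\perp R_j\mid K-a\qquad\text{and}\qquad a\perp V_j\mid (K-a)\cup\{R_j\}.$$

Contraction and decomposition give $a\perp V_j\mid K-a$. Thus $K-a$ d-separates $a$ from every node of $W^a\setminus K$, and Lemma 1(a) proves the claim.

By part 1 and Lemma 1(b), the output is $C_W(a)$. Since $C_W(a)$ itself passes, every set examined meets at most $\Delta$ columns besides that of $a$. Hence all widths are at most $\Delta+2$. Each such column can enter a closed set in at most two ways, so at most $(2n)^\Delta$ sets are examined. Each costs at most $2n$ tests, including the final SHRINK. ∎

## B PROOF OF THEOREM 1

### B.1 The elimination loop

We show that the loop maintains two invariants:

- **(I1)** $C(a)=C_S(a)\subseteq C_W(a)$ for every $a\in S$.
- **(I2)** $V_j\notin B_S(R_j)$ for every $V_j\in P$.

They hold initially by Proposition 1 and the choice of $P$. Assume that they hold for the current $S$. Closure adds only indicators, so for a variable $v$,

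$$v\in C(a)\iff v\in B_{S^a}(a).\tag{2}$$

**Lemma 2.** *For every variable $v\in C(a)-a$, we have $E(v,a)=\mathrm{cl}(B_{S^a}(v))$.*

*Proof.* If $a\in V$, then $S^a=S$ and the claim is (I1). If $a=R_j$ and $V_j\notin C(v)$, it follows from Lemma 1(b). So let $a=R_j$ and $V_j\in C(v)$. Note that $v\ne V_j$, since $v\in S^a$.

Suppose that $C(V_j)\subseteq C(v)$. Lemma 1(c) gives $B_{S^a}(v)\subseteq C(v)-V_j$. The closed set passed to SHRINK by $\mathrm{DROP}(v,V_j)$ therefore lies between $B_{S^a}(v)$ and $S^a$. Proposition 1 and Lemma 1(b) give the claim.

Suppose that $C(V_j)\not\subseteq C(v)$. By Lemma 1(d), $V_j$ is not terminal in $S$. Hence, by Lemma 1(c),

$$B_{S^a}(v)=(B_S(v)\cup B_S(V_j))-V_j.$$

This set contains $R_j=a$, by (2) and symmetry. Its closure is therefore $(C(v)\cup C(V_j))-V_j$. ∎

**Lemma 3.** *Deleting a removable variable preserves (I1) and (I2).*

*Proof.* Let $v$ be removable and $a\in S-v$. If $v\notin C(a)$, then $C_{S-v}(a)=C(a)$ by Lemma 1(b). Otherwise, Lemma 1(c), Lemma 2 and (R1) give

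$$B_{S^a-v}(a)\subseteq(C(a)\cup E(v,a))-v=C(a)-v.$$

The closed set passed to SHRINK by $\mathrm{DROP}(a,v)$ thus lies between $B_{S^a-v}(a)$ and $S^a-v$. So DROP returns $C_{S-v}(a)$, which is contained in the closed set $C(a)-v$. This proves (I1).

Suppose that (I2) fails for $V_j\in P$ after the deletion. By Lemma 1(b) and (c), we must have $v\in B_S(R_j)$ and $V_j\in B_S(v)$. Before the deletion, (I2) and Lemma 1(b) give $B_S(R_j)=B_{S-V_j}(R_j)$. Hence $v\in C(R_j)\cap C(V_j)$, contradicting (R2). ∎

**Lemma 4.** *Every variable that is terminal in $S$ is removable.*

*Proof.* Let $v$ be terminal, and let $v\in C(a)-a$. Then $v$ is terminal in $S^a$, so $B_{S^a}(v)\subseteq B_{S^a}(a)$ by Lemma 1(d). Taking closures and using Lemma 2 gives (R1).

Suppose that $v\in C(V_j)\cap C(R_j)$ for some $V_j\in P\cap S$. By (I2) and Lemma 1(b), $v\in B_S(R_j)$. Lemma 1(d) then gives $V_j\in B_S(v)\subseteq B_S(R_j)$, contradicting (I2). So (R2) holds. ∎

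### B.2 The output

Let $S$ be the final set and put $O=W\setminus H$. By Lemma 4, no member of $H\cap S$ is terminal in $S$. Every node of $S$ is an ancestor of a terminal node, and hence of a node of $O$. Therefore $\Gamma_S=\Gamma_O$.

Cut a path witnessing $b\in B_O(X)$ at its vertices in $S$. The interior cut points lie in $H$, and each piece is a witness in (1) for $S$. So these cut points all lie in $T$. Conversely, such pieces can be concatenated. Thus, for $b\in O$,

$$b\in B_O(X)\iff b\in B_S(u)\text{ for some }u\in T\iff B_S(b)\cap T\ne\varnothing.\tag{3}$$

Since $T\subseteq V$, equations (2) and (3) show that $F$ and $B_O(X)$ contain the same variables.

An indicator $R_j$ belongs to $F$ exactly when $B_{S-V_j}(R_j)$ meets $T$. This agrees with (3) in each of the following cases.

1. **$V_j\notin B_S(R_j)$.** Then $B_{S-V_j}(R_j)=B_S(R_j)$ by Lemma 1(b).
2. **$V_j\notin B_S(u)$ for every $u\in T$.** Then $B_{S-V_j}(u)=B_S(u)$ for every $u\in T$, and symmetry gives the agreement.
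3. **$V_j\in B_S(R_j)$ and $V_j\in T-X$.** Then $R_j\in B_O(X)$ by (3). As $V_j\in H\cap S$ is not terminal, Lemma 1(c) gives $B_{S-V_j}(R_j)\supseteq B_S(V_j)-V_j$. The latter set contains the member of $T$ from which $V_j$ was first reached, so $R_j\in F$.

In the remaining case, $V_j\in B_S(R_j)$, $V_j\notin T-X$, and $V_j\in B_S(u)$ for some $u\in T$. The definition of $T$ forces $V_j\notin H$, so $V_j\in B_O(X)$ by (3). By (I2), $V_j\notin P$. If $H=\varnothing$, then $S=W$ and $V_j$ is entangled.

This proves part 1. Any indicator on which $F$ and $B_O(X)$ differ belongs to a variable contained in both, so their closures are equal.

### B.3 The number of tests

Every test in Phase 2 comes from a call $\mathrm{DROP}(a,\cdot)$ for some node $a$. By (I1), the nodes of such a test are $a$, the fixed set $C_W(a)\cap R$, and a set $J$ of variables from $C_W(a)-a$. Its width is therefore at most $\Delta+1$.

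Given $a$, the test is determined by $J$ and the column of its second endpoint $b$. Indeed, $b$ is the variable of that column if this variable lies in $J$, and is its indicator otherwise. There are at most $2^\Delta$ choices of $J$ and $\Delta$ choices of column. This gives at most $(n+m)\Delta2^\Delta$ distinct tests over all calls.

A call deletes at most $m$ variables. Each iteration checks at most $m$ candidates, and each check takes polynomial time. This proves part 2.

The fast Phase 1 performs the test $(a,b\mid(W^a\cap W^b)\setminus\{a,b\})$ for each unordered pair of nodes in different columns. There are $\binom{n+m}2-m$ such pairs. The bound for the narrow version follows from Proposition 1 and $|W|\le2n$. ∎

## C PROOF OF PROPOSITION 2

All indicators are isolated in the graphs below.

The empty graph and the graph with a single edge $x\to y$ differ only on tests with endpoints $x,y$. Their closed blankets differ. On the empty graph, the algorithm must therefore test all $\binom n2$ pairs of variables.

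Next, form $g=\lfloor m/(\Delta+1)\rfloor$ disjoint groups of $\Delta+1$ partially observed variables. Let $\mathcal G_0$ be a complete DAG on each group, with no other edges. Choose a group $A$, a pair $x,y\in A$, and a set $Z\subseteq A\setminus\{x,y\}$. Put $H=A\setminus(Z\cup\{x,y\})$.

Modify $\mathcal G_0$ by ordering $A$ as $Z,x,y,H$ and including every forward edge except $x\to y$. Both graphs have parameter at most $\Delta$.

In the modified graph, $Z$ is the parent set of both $x$ and $y$, and $H$ is their set of common children. So a set $Z'$ d-separates $x$ and $y$ exactly when $Z'\cap A=Z$. These are the only tests on which the two graphs differ, because every other pair is either adjacent in both or in different components in both.

The variable $y$ belongs to $B_{W\setminus H}(x)$ in $\mathcal G_0$ but not in the modified graph. On $\mathcal G_0$, the algorithm must thus perform a separate test for each choice of $A$, $\{x,y\}$ and $Z$. Since $g(\Delta+1)\ge m/2$, the number of choices is

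$$g\binom{\Delta+1}{2}2^{\Delta-1}\ge\frac{m\Delta2^\Delta}{8}.$$

The choice $Z=A\setminus\{x,y\}$ requires width at least $\Delta+1$. ∎

## D PROOF OF PROPOSITION 3

### D.1 Non-identifiability

Let $X$ be a uniform bit and $Y$ a partially observed bit. Define one law on $X\to Y\to R_Y$ by

$$\Pr(Y=x\mid X=x)=\tfrac34,\qquad \Pr(R_Y=0\mid Y=y)=\tfrac14+\tfrac y2.$$

Define a second law on $Y\leftarrow X\to R_Y$ by

$$\Pr(Y=1\mid X=x)=\tfrac12+\tfrac{2x}5,\qquad \Pr(R_Y=0\mid X=x)=\tfrac38+\tfrac x4.$$

The laws agree on $\Pr(X,R_Y)$ and on $\Pr(Y\mid X,R_Y=0)$, so they produce the same observed data. Each is a positive binary Markov chain with dependent links. Its only independence is between the two ends given the middle, and both admissible tests report dependence. So both laws are faithful.

The second graph satisfies both assumptions and has $MB(X)=\{Y,R_Y\}$. The first violates only Assumption 2 and has $MB(X)=\{Y\}$. The first law is also faithful to $X\leftarrow Y\leftarrow R_Y$, which violates only Assumption 1 and again has $MB(X)=\{Y\}$. ∎

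### D.2 NP-hardness

We use the link between hidden common causes and edge clique covers (Markham & Grosse-Wentrup, 2020), with a variant of the reduction of Kou et al. (1978). Deciding whether a planar graph $Q$ is 3-colourable is NP-hard (Garey et al., 1976). A 4-colouring can be found in polynomial time (Robertson et al., 1996).

**Construction.** Let the complement of $Q$ have $e$ edges. Build a graph $N$ from this complement as follows. For each edge, add a new vertex adjacent to its two ends. Then add a vertex $z$ adjacent to all vertices of $Q$.

The minimum number of cliques covering the edges of $N$ is $e+\chi(Q)$. The $e$ vertices added for edges need distinct cliques, none containing $z$, and the cliques containing $z$ yield a colouring of $Q$. Conversely, the $e$ triangles and the colour classes extended by $z$ form a cover. In particular, we can compute a cover $K_1,\dots,K_k$ with $k=e+4$.

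The m-graph $\mathcal G$ has a fully observed variable $X$, and fully observed variables $u,u'$ for each vertex $u$ of $N$. It has partially observed variables $L_1,\dots,L_k$, with indicators $R_1,\dots,R_k$. Its edges are:

- $u'\to u$ for each $u$;
- $L_i\to u$ for each $u\in K_i$;
- an edge from every variable to every indicator.

Thus $MB(X)=W-X$.

Every admissible test that involves an indicator reports dependence in $\mathcal G$. Two variables are connected through any conditioned indicator. A variable is adjacent to every indicator. Two indicators are connected by $R_i\leftarrow L_i\to R_j$, and $L_i$ cannot be conditioned on in that test.

**Suppose that $Q$ is 3-colourable.** Build $\mathcal G'$ in the same way from a cover with $k-1$ cliques, using $L_1,\dots,L_{k-1}$. Make $L_k$ a child of every other variable and the only parent of $R_k$. Each other indicator remains a child of all variables.

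Tests that involve an indicator still report dependence. Indeed:

- Given $R_k$, any two variables are adjacent or connected through the collider $L_k$.
- If $R_k$ is an endpoint, then $L_k$ does not appear in the test. It connects $R_k$ to the other endpoint as a non-collider.
- All other cases are as in $\mathcal G$.

The remaining admissible tests involve only fully observed variables. D-separations among these depend only on the latent projection onto them (Verma & Pearl, 1990). In both graphs this projection consists of the edges $u'\to u$ and a bidirected edge for each edge of $N$.

So $\mathcal G'$ is test-equivalent to $\mathcal G$, and $R_k\notin MB(X)$ in $\mathcal G'$.

**Suppose that $Q$ is not 3-colourable.** Let $\mathcal G'$ be any test-equivalent graph in the class. Two nodes are marginally d-connected exactly when they share an ancestor. Among the fully observed variables, the pairs sharing an ancestor in $\mathcal G'$ are therefore exactly the edges of $N$ and the pairs $\{u,u'\}$.

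Let $s$ be a common ancestor of the ends of an edge of $N$. It is not an indicator, by Assumption 1. It is not $X$ or any $w'$, since these share an ancestor with at most one vertex of $N$. It is not a vertex $w$ of $N$, since $w'$ would then share an ancestor with both ends. Hence $s$ is some $L_i$.

The descendants of each $L_i$ in $N$ form a clique, so these $k$ cliques cover the edges of $N$. No smaller cover exists, so each $L_i$ has a descendant in $N$.

Consequently, every variable other than $X$ is an ancestor of a fully observed variable other than $X$. Since $X$ shares no ancestor with any of the latter, it is adjacent to no variable. In particular, $X$ has no parents and its children are leaves.

Each $R_i$ is marginally dependent on $X$, and must therefore be a child of $X$. By Theorem 1, the variables in $MB(X)$ are determined by admissible tests. Hence $MB(X)=W-X$ in $\mathcal G'$ as well.

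A test-equivalent graph with a different $MB(X)$ thus exists exactly when $Q$ is 3-colourable. ∎
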